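\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\operatorname{Prox}}

\title{A short convergence proof for the inexact proximal\\
DC Newton-type method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inexact proximal Newton-type method of Nakayama, Narushima and
Yabe for minimizing a smooth function plus a difference-of-convex (DC)
function. We give a short, self-contained proof of their global convergence
theorem. Squaring the inexactness condition shows that the predicted decrease
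in the line search bounds both the search direction and the error in the
criticality condition. These predicted decreases are summable, and the theorem
follows with no separate analysis of the subproblem residuals. In addition, we
verify the hypotheses directly for memoryless Broyden matrices, and we use the
same squaring argument to simplify the reduction of the subproblem to two
equations.
\end{abstract}

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{min}
\min_{x\in\R^n}\quad f(x):=g(x)+h_1(x)-h_2(x),
\end{equation}
in which $g$ has a Lipschitz continuous gradient, $h_1$ is proper, lower
semi-continuous (lsc) and convex, and $h_2$ is finite and convex. A typical
instance is sparse regression, with a loss $g$ and a nonconvex penalty
$h_1-h_2$.

For $h_2=0$, Tseng and Yun~\cite{TY} and Lee et al.~\cite{LSS} analyzed methods
that minimize $h_1$ plus a quadratic model of $g$ and then backtrack. Inexact
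solution of the subproblem was treated, among others, by Lee and
Wright~\cite{LW}, who test its objective value, and by Liu et al.~\cite{LHLS}
and Nakayama et al.~\cite{NNY21}, who test its residual.

For general $h_2$, linearizing $h_2$ leads to the proximal DC
algorithm~\cite{GTT} and its Newton-type version~\cite{RFG}. Inexact methods
were given by Liu and Takeda~\cite{LT}, Nakayama et al.~\cite{NNY} and Yang et
al.~\cite{YHT}, each with its own acceptance rule. The main theorem
of~\cite{NNY}, Theorem~2 there, says that the search directions tend to zero
and that accumulation points are critical. Its proof, adapted
from~\cite{NNY21}, is the simplest one we know of for that method. It estimates
the directions through two lemmas and then returns to the inexactness condition
to estimate the residuals. The later analysis in~\cite[Section~3]{YHT} has the
same two stages.

We show that one estimate does both jobs. Our results are the following.
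\begin{itemize}
\item We prove \cite[Theorem~2]{NNY} from the definitions. The inexactness
condition and the bounds on the quasi-Newton matrices are used once, in
inequality~\eqref{key}. Criticality of accumulation points needs neither
bounded iterates nor a lower bound on $f$.
\item We give direct proofs of the results that make the method concrete:
convergence with memoryless Broyden matrices, and the two-dimensional system
for the scaled proximal mapping. In~\cite{NNY}, these rest on~\cite{NNY21} and
on a theorem of Becker et al.~\cite{BFO}, respectively.
\end{itemize}
Expanding the square in a relative error condition is a known device for
proximal point methods; see Solodov and Svaiter~\cite{SS} and, for variable
metrics, Parente et al.~\cite{PLS}. Humes and Silva~\cite{HS} studied inexact
proximal point methods as descent methods. The backtracking argument is the
classical one of~\cite{TY,LW,NNY}, and the final passage to the limit is also
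standard. Our contribution is to use the expansion in this setting, where it
makes the second stage unnecessary.

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:conv}
contains the entire proof of the main theorem. Section~\ref{sec:B} deals with
the memoryless matrices (Section~\ref{sec:mat}) and their proximal mappings
(Section~\ref{sec:prox}); its proofs are in the appendices.
Section~\ref{sec:con} closes the paper.

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and
$\partial$ for the convex subdifferential. If $A$ is symmetric positive
definite, then $\|u\|_A^2=u^TAu$, and $\Prox_{h_1}^A(y)$ is the minimizer of
$h_1+\frac12\|\cdot-y\|_A^2$.

\section{Inexact proximal DC Newton-type method}\label{sec:method}
We recall the method of~\cite{NNY}. At an iterate $x_k$, one selects
$\xi_k\in\partial h_2(x_k)$ and a symmetric positive definite matrix $B_k$,
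with inverse $H_k$. In terms of the convex function
\[
\ell_k(x):=(\nabla g(x_k)-\xi_k)^Tx+h_1(x),
\]
the subproblem is to minimize $\ell_k(x)+\frac12\|x-x_k\|_{B_k}^2$. A point
$x_k^+=x_k+d_k$ is accepted as an approximate solution if it has a residual
\begin{equation}\label{res}
r_k\in B_kd_k+\partial\ell_k(x_k^+)
=\nabla g(x_k)-\xi_k+B_kd_k+\partial h_1(x_k^+)
\end{equation}
that satisfies the inexactness condition
\begin{equation}\label{inexact}
\|r_k\|_{H_k}\le(1-\theta_k)\|d_k\|_{B_k},\qquad \theta_k\in[\bar\theta,1].
\end{equation}
The predicted decrease is
\[
\Delta_k:=\ell_k(x_k)-\ell_k(x_k^+)
=-\bigl((\nabla g(x_k)-\xi_k)^Td_k+h_1(x_k^+)-h_1(x_k)\bigr),
\]
and a trial step size $\rho$ is accepted if
\begin{equation}\label{armijo}
f(x_k+\rho d_k)\le f(x_k)-\delta\rho\Delta_k.
\end{equation}
This gives Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{The method of Nakayama et al.~\cite{NNY}}\label{alg}
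\begin{algorithmic}
\Require $x_0\in\operatorname{dom}f$, $\delta\in(0,1)$, $\bar\theta\in(0,1]$,
$0<\beta_{\min}\le\beta_{\max}<1$
\For{$k=0,1,2,\dots$}
\State Select $B_k$, $\xi_k$, $\theta_k$, and find $x_k^+=x_k+d_k$ with
\eqref{res} and \eqref{inexact}.
\State $\rho\leftarrow1$
\While{\eqref{armijo} fails}
\State $\rho\leftarrow\beta\rho$ for some $\beta\in[\beta_{\min},\beta_{\max}]$
\EndWhile
\State $\eta_k\leftarrow\rho$,\quad $x_{k+1}\leftarrow x_k+\eta_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Since the theorem concerns infinite runs, we have left out the stopping test
$\|d_k\|\le\varepsilon$. Note that $h_1(x_k^+)$ is finite by~\eqref{res}.
Hence, by induction and~\eqref{armijo}, so are $f(x_k)$ and $\Delta_k$.

\section{Convergence properties}\label{sec:conv}
The definition and the two assumptions below are those of~\cite{NNY}.

\begin{definition}
A point $x^*$ is \emph{critical} for \eqref{min} if
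$0\in\nabla g(x^*)+\partial h_1(x^*)-\partial h_2(x^*)$.
\end{definition}

\begin{assumption}\label{ass:f}
The function $g:\R^n\to\R$ has an $L$-Lipschitz gradient, $L>0$. The function
$h_1:\R^n\to\R\cup\{\infty\}$ is proper, lsc and convex, and $h_2:\R^n\to\R$ is
convex and continuous.
\end{assumption}

\begin{assumption}\label{ass:B}
For some constants $m,M>0$, we have $mI\preceq B_k\preceq MI$ for every $k$.
\end{assumption}

Integrating $\nabla g$ along a segment gives the usual bound
\begin{equation}\label{descent}
g(x+u)\le g(x)+\nabla g(x)^Tu+\tfrac L2\|u\|^2.
\end{equation}
The next theorem contains \cite[Theorem~2]{NNY}, where (ii) is stated for
bounded $\{x_k\}$.

\begin{theorem}\label{main}
Under Assumptions~\ref{ass:f} and~\ref{ass:B}, every line search in
Algorithm~\ref{alg} terminates, and the following hold.
\begin{enumerate}
\item[(i)] If $f$ is bounded below, then $\|d_k\|\to0$.
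\item[(ii)] Every accumulation point of $\{x_k\}$ is critical for \eqref{min}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{res}, $w_k:=r_k-B_kd_k$ is a subgradient of $\ell_k$ at $x_k^+$, so
$\Delta_k\ge-w_k^Td_k$. Expand $\|r_k\|_{H_k}^2=\|w_k+B_kd_k\|_{H_k}^2$, which
is at most $(1-\bar\theta)\|d_k\|_{B_k}^2$ by \eqref{inexact}. This gives
\begin{equation}\label{key}
2\Delta_k\ge-2w_k^Td_k
=\|w_k\|_{H_k}^2+\|d_k\|_{B_k}^2-\|r_k\|_{H_k}^2
\ge\frac{\|w_k\|^2}{M}+\bar\theta m\|d_k\|^2.
\end{equation}
We now sum the $\Delta_k$. For $\rho\in(0,1]$,
\[
f(x_k+\rho d_k)-f(x_k)
\le\ell_k(x_k+\rho d_k)-\ell_k(x_k)+\frac{L\rho^2}{2}\|d_k\|^2
\le-\Bigl(1-\frac{L\rho}{\bar\theta m}\Bigr)\rho\Delta_k,
\]
first by \eqref{descent} and $\xi_k\in\partial h_2(x_k)$, and then by convexity
of $\ell_k$ and \eqref{key}. So every trial step
$\rho\le\bar\rho:=(1-\delta)\bar\theta m/L$ is accepted, and the line search
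ends with $\eta_k\ge\bar\eta:=\min\{1,\beta_{\min}\bar\rho\}$. By
\eqref{armijo}, the values $f(x_k)$ are nonincreasing and
\begin{equation}\label{sum}
\delta\bar\eta\sum_{k=0}^\infty\Delta_k\le f(x_0)-\lim_{k\to\infty}f(x_k).
\end{equation}
Whenever this limit is finite, \eqref{key} yields $d_k\to0$ and $w_k\to0$. This
proves (i).

For (ii), let $x_k\to x^*$ along a subsequence. As $f$ is lsc,
$\lim f(x_k)\ge f(x^*)>-\infty$, so again $d_k,w_k\to0$. The subgradient
inequality gives $\|\xi_k\|\le\max_{\|u\|\le1}h_2(x_k+u)-h_2(x_k)$, which is
bounded along the subsequence, so we may also assume $\xi_k\to\xi^*$. For every
$y\in\R^n$,
\begin{align*}
h_1(y)&\ge h_1(x_k^+)+(w_k+\xi_k-\nabla g(x_k))^T(y-x_k^+),\\
h_2(y)&\ge h_2(x_k)+\xi_k^T(y-x_k).
\end{align*}
Since $h_1$ and $h_2$ are lsc, in the limit these inequalities give
$\xi^*-\nabla g(x^*)\in\partial h_1(x^*)$ and $\xi^*\in\partial h_2(x^*)$.
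Hence $x^*$ is critical.
\end{proof}

\begin{remark}
In \cite[Lemma~1]{NNY}, condition \eqref{inexact} is combined with the
Cauchy--Schwarz inequality to get $\Delta_k\ge\bar\theta\|d_k\|_{B_k}^2$. That
estimate does not involve $w_k$, the quantity that must vanish in (ii). After
obtaining $d_k\to0$, one must therefore go back to \eqref{inexact} and
Assumption~\ref{ass:B} to obtain $r_k\to0$ and $B_kd_k\to0$. The identity in
\eqref{key} replaces the Cauchy--Schwarz step and both of these later
estimates: none of $r_k$, $B_k$, $H_k$ and $\theta_k$ occurs after it. The
price is a constant $\bar\eta$ that may be smaller than the one in
\cite[Lemma~2]{NNY}, by a factor of at most two. This constant does not enter
the theorem.
\end{remark}

\begin{remark}\label{rem:zero}
If $d_k=0$, then $\Delta_k=0$, so $w_k=0$ by \eqref{key} and $x_k$ is critical.
Also, \eqref{key} and \eqref{sum} give a rate at no extra cost: for $K\ge1$,
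\[
\min_{0\le k<K}\Bigl(\frac{\|w_k\|^2}{M}+\bar\theta m\|d_k\|^2\Bigr)
\le\frac{2(f(x_0)-\inf f)}{\delta\bar\eta K}.
\]
\end{remark}

\section{Memoryless matrices and their scaled proximal mappings}\label{sec:B}
We turn to the implementation proposed in \cite[Section~4]{NNY}. Nothing in
this section is needed for Theorem~\ref{main}.

\subsection{Memoryless quasi-Newton matrices}\label{sec:mat}
In view of Remark~\ref{rem:zero}, we suppose, as in~\cite{NNY}, that no $d_k$
vanishes. Let $B_0$ be any symmetric positive definite matrix. For $k\ge1$, put
\[
s=x_k-x_{k-1},\qquad z=\nabla g(x_k)-\nabla g(x_{k-1})+\nu_ks,\qquad
v=\frac{\|s\|}{s^Tz}\,z-\frac{s}{\|s\|},
\]
and define the memoryless Broyden matrix
\begin{equation}\label{broyden}
B_k=\tau_k\Bigl(I-\frac{ss^T}{s^Ts}+\phi_kvv^T\Bigr)+\gamma_k\frac{zz^T}{s^Tz}.
\end{equation}
The parameters are required to satisfy
\begin{equation}\label{param}
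\begin{gathered}
0\le\nu_k\le\bar\nu,\qquad s^Tz\ge\underline\nu\|s\|^2,\qquad
\underline\gamma\le\gamma_k\le\bar\gamma,\qquad
\underline\tau\le\tau_k\le\bar\tau,\\
\phi_k\|v\|^2\ge-\bar\phi_1,\qquad \phi_k\le\bar\phi_2,
\end{gathered}
\end{equation}
where $\bar\phi_1\in[0,1)$ and the other constants are positive. The lower
bound on $\phi_k$ is written $\phi_k\ge\bar\phi_1\phi_k^*$ in~\cite{NNY}; the
threshold $\phi_k^*$ defined there equals $-1/\|v\|^2$.

The following is \cite[Proposition~3]{NNY}. Appendix~\ref{app:mat} proves it
without computing $H_k$.

\begin{proposition}\label{prop:mat}
Under Assumption~\ref{ass:f} and \eqref{param}, the matrices \eqref{broyden}
satisfy Assumption~\ref{ass:B}.
\end{proposition}

Together with Theorem~\ref{main}, this recovers \cite[Theorem~4]{NNY}.

\begin{corollary}
Under Assumption~\ref{ass:f} and \eqref{param}, all conclusions of
Theorem~\ref{main} hold for Algorithm~\ref{alg} with the matrices
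\eqref{broyden}.
\end{corollary}

\subsection{A two-dimensional system for scaled proximal mappings}
\label{sec:prox}
For $\phi_k=0$, the BFGS case, the matrix \eqref{broyden} has the form
\[
B=P-u_2u_2^T,\qquad P=\tau I+u_1u_1^T,\qquad \tau>0.
\]
For any matrix of this form, any $\bar x\in\R^n$ and $\alpha\in\R^2$, set
$U=[-u_1,u_2]$ and
\begin{gather*}
\zeta(\alpha)=\bar x-\frac{\alpha_1}{\tau}u_1+\alpha_2P^{-1}u_2,\qquad
p(\alpha)=\Prox_{h_1}^{\tau I}(\zeta(\alpha)),\\
\mathcal L(\alpha)=
\begin{pmatrix}
u_1^T(\bar x+\alpha_2P^{-1}u_2-p(\alpha))+\alpha_1\\
u_2^T(\bar x-p(\alpha))+\alpha_2
\end{pmatrix}.
\end{gather*}
The next result is proved in Appendix~\ref{app:prox}.

\begin{theorem}\label{thm:prox}
Let $h_1$ be proper, lsc and convex, let $B$ be positive definite, and let
$u_1,u_2$ be linearly independent. Then:
\begin{enumerate}
\item[(i)] $U\mathcal L(\alpha)\in B(p(\alpha)-\bar x)+\partial h_1(p(\alpha))$
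for every $\alpha$;
\item[(ii)] $\mathcal L$ has exactly one zero $\alpha^*$, and
$p(\alpha^*)=\Prox_{h_1}^B(\bar x)$;
\item[(iii)] there is $c>0$ such that
$\|\mathcal L(\alpha)\|\ge c\|\alpha-\alpha^*\|$ for every $\alpha$.
\end{enumerate}
\end{theorem}

With $B=B_k$ and $\bar x=x_k-H_k(\nabla g(x_k)-\xi_k)$, part (i) says that
$x_k^+=p(\alpha)$ and $r_k=U\mathcal L(\alpha)$ satisfy \eqref{res}. This is
\cite[Proposition~6]{NNY}, and we prove it by the same calculation. Part (ii)
is \cite[Theorem~5]{NNY}; see also \cite[Corollary~3.6]{BFO}. Both papers
derive it by applying \cite[Theorem~3.4]{BFO} twice, and that theorem is proved
by duality. We read it off the calculation for (i) instead. Part (iii) shows
that the merit function $\frac12\|\mathcal L\|^2$ is coercive. In
\cite[Proposition~9]{NNY}, coercivity is obtained for BFGS matrices under the
further assumption that $\partial h_1$ is uniformly bounded.

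\section{Concluding remarks}\label{sec:con}
We reduced the global convergence theorem of~\cite{NNY} to inequality
\eqref{key} and the summability of the predicted decreases. We also gave direct
proofs of the bounds on the memoryless Broyden matrices and of the
two-dimensional reformulation of the subproblem. Theorem~\ref{main} applies to
any inner solver that delivers \eqref{res} and \eqref{inexact}. We have not
revisited the results on the particular semi-smooth Newton solver
\cite[Theorems~7 and~8]{NNY}.

\begin{appendices}
\section{Proof of Proposition~\ref{prop:mat}}\label{app:mat}
\begin{proof}
Let $e=s/\|s\|$, $\mu=s^Tz/\|s\|^2$ and $\kappa=(L+\bar\nu)/\underline\nu$.
Then $e^Tv=0$ and $zz^T/(s^Tz)=\mu(e+v)(e+v)^T$. Since
$\|z\|\le(L+\bar\nu)\|s\|$, we have
\[
\underline\nu\le\mu\le L+\bar\nu,\qquad
1+\|v\|^2=\|e+v\|^2=\frac{\|s\|^2\|z\|^2}{(s^Tz)^2}\le\kappa^2.
\]
Given $u\in\R^n$, put $y=u-(e^Tu)e$ and $t=(e+v)^Tu$. Then
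\[
u^TB_ku=\tau_k\bigl(\|y\|^2+\phi_k(v^Ty)^2\bigr)+\gamma_k\mu t^2.
\]
By \eqref{param}, $\|y\|\le\|u\|$ and $|t|\le\kappa\|u\|$, it follows that
\[
\underline\tau(1-\bar\phi_1)\|y\|^2+\underline\gamma\,\underline\nu\,t^2
\le u^TB_ku\le
\bigl(\bar\tau(1+\bar\phi_2\kappa^2)+\bar\gamma(L+\bar\nu)\kappa^2\bigr)\|u\|^2.
\]
Finally, $u=(y-(v^Ty)e)+te$ and $e^Ty=0$ give $\|u\|\le\kappa\|y\|+|t|$, so
$\|u\|^2\le(1+\kappa^2)(\|y\|^2+t^2)$. Hence
\[
u^TB_ku\ge
\frac{\min\{\underline\tau(1-\bar\phi_1),\,\underline\gamma\,\underline\nu\}}
{1+\kappa^2}\,\|u\|^2.
\]
Both constants are positive and independent of $k\ge1$, and they can be
adjusted to cover $B_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:prox}}\label{app:prox}
We use the optimality condition for a proximal mapping: $\Prox_{h_1}^A(y)$ is
the unique point $p$ with $A(y-p)\in\partial h_1(p)$. The right-hand side of
\eqref{normal} below is the proximal form of Robinson's normal map~\cite{Rob},
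evaluated at $\zeta(\alpha)$.

\begin{proof}
From $\tau P^{-1}=I-u_1u_1^TP^{-1}$ we get
\[
\tau(\zeta(\alpha)-\bar x)=-(\alpha_1+\alpha_2u_1^TP^{-1}u_2)u_1+\alpha_2u_2.
\]
Thus $\zeta$ is an affine bijection from $\R^2$ onto the plane
$\bar x+\operatorname{span}\{u_1,u_2\}$. Moreover, with
$q(\alpha):=\tau(\zeta(\alpha)-p(\alpha))\in\partial h_1(p(\alpha))$,
\begin{equation}\label{normal}
U\mathcal L(\alpha)=(B-\tau I)(p(\alpha)-\bar x)+\tau(\zeta(\alpha)-\bar x)
=B(p(\alpha)-\bar x)+q(\alpha).
\end{equation}
This proves (i).

Let $p^*=\Prox_{h_1}^B(\bar x)$ and $q^*=B(\bar x-p^*)\in\partial h_1(p^*)$.
The point $p^*+q^*/\tau=\bar x+(B-\tau I)(\bar x-p^*)/\tau$ lies in the above
plane, so it equals $\zeta(\alpha^*)$ for some $\alpha^*$. The optimality
condition gives $p(\alpha^*)=p^*$, and hence $q(\alpha^*)=q^*$. Now
\eqref{normal} reads
\[
U\mathcal L(\alpha)=B(p(\alpha)-p^*)+(q(\alpha)-q^*).
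\]
Since $U$ is injective, $\mathcal L(\alpha^*)=0$.

Next, expand the square as in \eqref{key}. Adding the subgradient inequalities
at $p(\alpha)$ and $p^*$ shows that the cross term
$2(p(\alpha)-p^*)^T(q(\alpha)-q^*)$ is nonnegative. Therefore
\[
\|U\mathcal L(\alpha)\|_{B^{-1}}^2
\ge\|p(\alpha)-p^*\|_B^2+\|q(\alpha)-q^*\|_{B^{-1}}^2.
\]
So the norm of
$\zeta(\alpha)-\zeta(\alpha^*)=(p(\alpha)-p^*)+(q(\alpha)-q^*)/\tau$ is at most
a constant multiple of $\|\mathcal L(\alpha)\|$. As $\zeta$ is affine and
injective, (iii) follows. In particular, $\alpha^*$ is the only zero of
$\mathcal L$, which completes (ii).
\end{proof}
\end{appendices}

\end{document}
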